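# One Shallow Network for All Noise Levels: Regularity, Path-Norm Budgets, and Minimax Rates on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study diffusion models whose denoiser is a single time-conditioned network with one hidden layer, fitted by denoising score matching (DSM) under one path-norm constraint. The data have a $\beta$-Hölder density, bounded below, on an unknown smooth $k$-dimensional manifold in $\mathbb R^d$. We determine the exact exponent of the path norm needed to approximate the denoiser at all noise levels simultaneously. For ReLU networks, the critical smoothness is $(k+3)/2$, and neither the time variable nor the $d-k$ normal directions change it. We then prove an oracle inequality whose estimation term is free of the network width and of $d$. Consequently, for every $\epsilon>0$, a projected reverse sampler trained on $n$ observations has expected Wasserstein-1 error at most $Cn^{\epsilon}(n^{-(\beta+1)/(2\beta+k)}+n^{-1/2})$. This is the minimax rate up to the factor $n^\epsilon$. The constant, the budget, the required width, and the number of sampling steps are all independent of $d$. The ReLU activation covers $\beta\le (k+1)/2$, and its powers cover every $\beta>0$.

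## 1 Introduction

A diffusion model generates data by undoing a noising process. We use the Ornstein–Uhlenbeck (OU) process $\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dW_t$, started from $Y\sim P_0$. We index it by the angle $\tau\in(0,\pi/2)$ with $\cos\tau=e^{-t}$, so that its marginal $P_\tau$ is the law of

$$
X_\tau=Y\cos\tau+Z\sin\tau,\qquad Z\sim\mathcal N(0,I_d).
$$

The reverse process is driven by the score of $P_\tau$. Tweedie's identity expresses this score through the *denoiser* $D$:

$$
\nabla\log p_\tau(x)=\frac{D(x,\tau)\cos\tau-x}{\sin^2\tau},\qquad D(x,\tau):=\mathbb E[Y\mid X_\tau=x].\tag{1}
$$

Liu, Yang and Zhu [LYZ26] studied how well path-norm-constrained shallow ReLU networks learn this score. They combined the embedding of $H^{(d+3)/2}$ into the Barron space with Sobolev bounds that are uniform in time. This gave a time-independent budget and a total-variation rate $\widetilde O(n^{-(d+3)/(4d+6)})$. The exponent stays above $1/4$, but the assumed smoothness and the constants grow with $d$, and singular distributions are excluded. A separate network is also trained at each of polynomially many times.

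We ask two questions. *First*, can one shallow network serve all noise levels, with a size that does not depend on $d$, when the data lie on a curved manifold? *Second*, is a single norm constraint enough for that network to generate at the optimal statistical rate? We answer both affirmatively, up to an arbitrarily small loss in the exponent.

### 1.1 Main Results and Contributions

Let the activation be $t\mapsto t_+^r$ with an integer $r\ge1$, and set

$$
s:=\beta+1,\qquad s_\star:=r+\frac{k+1}{2},\qquad \rho_n:=n^{-\frac{\beta+1}{2\beta+k}}+n^{-\frac12}.
$$

**Denoiser regularity and shallow-network approximation.** Near the manifold, the denoiser has smoothness $s$ jointly in the observation and the noise level, down to zero noise (Theorem 1). We deduce that one shallow network in $(x,\tau)$ approximates it to accuracy $\delta$ at every time, with path norm at most

$$
\delta^{-(s_\star/s-1)_+-\epsilon}.
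$$

The exponent is sharp even if only one noise level has to be fitted (Theorems 2 and 3). The reason that $k$ replaces $d$ is a trace principle. Each additional input variable raises the critical Sobolev order by $1/2$, and extension across one additional normal direction gains $1/2$. The noise level behaves like one more normal direction.

**Finite-sample estimation.** We prove an oracle inequality for the time-averaged DSM minimizer (Theorem 4). Above the noise level $n^{-1/(2\beta+k)}$, Gaussian smoothing controls the estimation error. Below it, the path norm does. This threshold is used only in the proof, and the estimator has no time-dependent tuning.

**Implications for reverse sampling.** If $s\le s_\star$, the generated law satisfies

$$
\mathbb E\,W_1(\widehat P,P_0)\le Cn^\epsilon\rho_n,
$$

with $C$ independent of $d$ (Theorem 5). For ReLU networks, the budget $n^\epsilon$ gives the rate $n^{-(k+3)/(4k+2)+\epsilon}$ whenever $k\ge2$ and $\beta\ge(k+1)/2$, without knowledge of $k$ (Corollary 2).

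### 1.2 Related Work

**Shallow Diffusion Models.** Besides [LYZ26], the closest work is that of Boffi et al. [BJTZ24]. They show that Barron-norm balls adapt to a hidden *linear* subspace, using one network per time. They leave open both the removal of polynomial factors in $d$ and the attainment of the sharper rates known for deep networks. We obtain both on curved closed manifolds, using a fixed skip connection and a noise-averaged loss. Dogariu and Bruna [DB26] give high-dimensional distributions whose scores are hard to approximate by shallow networks.

**Diffusion Models on Manifolds.** The rate $\rho_n$ is the minimax benchmark [Div22, TY23]. Deep diffusion models attain it, up to small factors, in [OAS23, TY24, ADR24, FSLN26]; see also [ZHZ+26]. Azangulov et al. [ADR24] remove the polynomial dependence on $d$ by building a manifold estimator into the architecture. The manifold results in these papers require only finite smoothness, and several lose only logarithms, so they are stronger than ours in those respects. However, the constructions in [OAS23, TY24, ADR24, FSLN26] fit separately sized deep networks on separate time intervals, a limitation discussed in [SAL25]. To our knowledge, the optimal exponent had not been obtained for a single norm-constrained shallow network.

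**Regularity and Approximation.** We use the Sobolev representation of Liu, Mao and Xu [LMX25]; see also [MSX24], and [YZ24] for regression with norm-constrained shallow networks. Higher-order score bounds for full-dimensional laws appear in [Ste25]. Our separation of small and large noise follows the two complementary estimates of [LYZ26]. The large-noise argument combines Barron's Fourier method [Bar93] with the localization proof of Wiener's lemma. It also uses local reweighting of the posterior, as in [GJ26], and summable coordinates, as in parametric approximation [CD15].

**Statistical and Sampling Tools.** The view of the noise as a Gaussian process indexed by the manifold comes from [ADR24]. So does the idea of keeping predictions consistent along a trajectory. Empirical scores were analyzed in [WWY24]. Our sampling proof uses Girsanov's theorem [CCL+23], the stochastic-localization parametrization [Mon23], and the dyadic Wasserstein argument of [OAS23].

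### 1.3 Organization

Section 2 defines the model and the estimator. Sections 3 and 4 treat regularity and approximation. Section 5 gives the statistical bound, and Section 6 applies it to sampling. Complete proofs are in the appendices.

## 2 Problem Setup

### 2.1 Data Distributions

We write $|\cdot|$ for the Euclidean norm.

**Assumption 1 (Smooth support).** The support $\mathcal M$ of $P_0$ is a compact $C^\infty$ submanifold without boundary, of dimension $k\ge1$, in the unit ball of $\mathbb R^d$. There are $R_0\in(0,1]$ and $K_1,K_2,\ldots$ such that every $y_0\in\mathcal M$ has a chart $\varphi:\{u\in\mathbb R^k:|u|<R_0\}\to\mathcal M$ with these properties:

- $\varphi(0)=y_0$, the map $U:=\nabla\varphi(0)$ is an isometry, and $U^\top(\varphi(u)-y_0)=u$;
- $|\partial^\alpha\varphi|\le K_{|\alpha|}$ for $|\alpha|\ge1$;
- the image of $\varphi$ contains $\mathcal M\cap B(y_0,R_0)$.

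**Assumption 2 (Hölder density).** The law $P_0$ has a density $p_0\ge1/K_0$ with respect to volume on $\mathcal M$, and $\|p_0\circ\varphi\|_{C^\beta}\le K_0$ in every such chart.

Here $\beta>0$, and $C^\beta$ means $C^{\beta-1,1}$ for integer $\beta$. Both assumptions are in force throughout.

Constants $c,C$, and thresholds such as "$n$ large", may depend on $k,\beta,r,\epsilon,R_0$ and $(K_j)$. **They never depend on $d$**, nor on the time, the width, or the budget. Constants $C_j$ may also depend on the index $j$.

### 2.2 Shallow Networks

For $x$ in any Euclidean space, let $\psi_\theta(x):=(\theta\cdot(x,1))_+^r$. A *network* is a function

$$
f=\int_{|\theta|\le1}\psi_\theta\,\mathfrak m(\mathrm d\theta),
$$

where $\mathfrak m$ is a finite scalar or vector measure. Its *path norm* $\|f\|_{\mathcal B}$ is the infimum of the Euclidean total variation of $\mathfrak m$ over all such representations. The training class is

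$$
\mathcal F_{m,M}:=\Big\{(x,\tau)\mapsto\sum_{j=1}^m a_j\psi_{\theta_j}(x,\tau):\ a_j\in\mathbb R^d,\ |\theta_j|\le1,\ \sum_j|a_j|\le M\Big\}.
$$

Time is an ordinary input coordinate. For $r=1$, homogeneity shows that the same class is defined by the weight-decay constraint $\sum_j(|a_j|^2+|\theta_j|^2)\le2M$ on unnormalized parameters.

### 2.3 Denoising Score Matching

Let $Y_1,\ldots,Y_n$ be i.i.d. with law $P_0$, and let $\mu$ be a probability measure on $(0,\pi/2)$. The estimator is any measurable minimizer

$$
\widehat f\in\operatorname*{arg\,min}_{f\in\mathcal F_{m,M}}\int\frac1n\sum_{i=1}^n\mathbb E_Z\big|f(Y_i\cos\tau+Z\sin\tau,\tau)-Y_i\big|^2\,\mu(\mathrm d\tau).\tag{2}
$$

Replacing $D$ by $f$ in (1) gives a score network with a fixed skip connection, and (2) is its time-weighted DSM loss. As in [OAS23, ADR24], and unlike [LYZ26], the loss is averaged exactly over the noise.

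Define the approximation error and the capped risk by

$$
\varepsilon_{\rm app}:=\min_{f\in\mathcal F_{m,M}}\int\mathbb E|(f-D)(X_\tau,\tau)|^2\,\mu(\mathrm d\tau),
$$

$$
\mathcal R(f):=\int\mathbb E\min\{|(f-D)(X_\tau,\tau)|^2,\tau^2\}\,\mu(\mathrm d\tau).
$$

Section 6 shows that the capped risk suffices for sampling.

## 3 Regularity of Diffusion Denoisers

The noise has Euclidean length about $\sqrt d$. We first introduce coordinates in which its size is of order one.

**Lemma 1 (Summable coordinates).** *There are unit vectors $e_l\in\mathbb R^d$, weights $\lambda_l\ge0$, and functions $g_l:\mathcal M\to\mathbb R$ such that, for all $y\in\mathcal M$, all charts, and all $j$,*

$$
y=\sum_{l\ge1}\lambda_lg_l(y)e_l,\qquad \lambda_l\le C_jl^{-j},\qquad\|g_l\circ\varphi\|_{C^j}\le C_j .
$$

*Put $\xi(x):=(\lambda_l\langle e_l,x\rangle)_{l\ge1}$ and $\|x\|_*:=\|\xi(x)\|_{\ell^1}$. For some $d_0\le C$, the linear map $Ax:=(\xi_l(x))_{l\le d_0}$ satisfies the last of the following bounds, which hold for all $y,y'\in\mathcal M$:*

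$$
|\langle x,y-y'\rangle|\le C\|x\|_*|y-y'|,\qquad|U^\top x|\le C\|x\|_*,\qquad|y-y'|\le C|A(y-y')|.\tag{3}
$$

*Moreover, $\|x\|_*\le C|x|$ and $\mathbb E\exp(c\|Z\|_*^2)\le2$.*

**Lemma 2 (Posterior concentration).** *Let $x=y\cos\tau+z\sin\tau$ with $y\in\mathcal M$, and let $p_\tau(x\mid y)$ be the transition density. For $t\ge C(1+\|z\|_*)$,*

$$
\mathbb P(|Y-y|>t\tan\tau\mid X_\tau=x)\le Ce^{-t^2/16}.
$$

*Furthermore,*

$$
|D(x,\tau)-y|\le C\tau(1+\|z\|_*),\qquad \frac{p_\tau(x\mid y)}{p_\tau(x)}\le C\tau^{-k}e^{C\|z\|_*}.
$$

For $\xi\in\ell^1$ and $\sigma>0$, define

$$
\Psi_\xi(y):=\frac{|y|^2}{2}-\sum_l\xi_lg_l(y),\qquad
\mathcal D(\xi,\sigma):=\frac{\int y\,e^{-\Psi_\xi(y)/\sigma^2}P_0(\mathrm dy)}{\int e^{-\Psi_\xi(y)/\sigma^2}P_0(\mathrm dy)}.
$$

Bayes' rule gives $D(x,\tau)=\mathcal D(\xi(x/\cos\tau),\tan\tau)$.

**Theorem 1 (Joint regularity in space and noise level).** *There is $c_0>0$ such that, for $\xi$ within $\ell^1$-distance $c_0$ of $\xi(\mathcal M)$ and $0<\sigma\le1$,*

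$$
\|\nabla^j\mathcal D(\xi,\sigma)\|\le C_j(1+\sigma^{s-j}),\qquad j\ge0.
$$

*The derivative is taken in $(\xi,\sigma)$, and its norm is the multilinear norm on $\ell^1\times\mathbb R$.*

*Sketch of proof.* Center the posterior at the minimizer of $\Psi_\xi$ and rescale by $\sigma$. The rescaled moments are mollifications of $p_0$ and have smoothness $\beta$. They enter $\mathcal D$ multiplied by $\sigma$, which supplies one more derivative. See Appendix A. ∎

## 4 Shallow Network Approximation of Denoisers

We use the following consequence of [LMX25, Theorem 2.3].

**Lemma 3 (Sobolev functions are networks).** *Let $q=r+(d'+1)/2$ be an integer, and let $R\ge1$. Every $G\in H^q(\mathbb R^{d'};\mathbb R^d)$ agrees on $B(0,R)$ with a network of path norm at most $C_{d'}R^q\|G\|_{H^q}$.*

*Proof.* The cited theorem represents each scalar $G_i\in H^q(B(0,1))$ as $\int_{\mathbb S^{d'}}\psi_\theta\,a_i(\theta)\,\mathrm d\theta$, with $\|a_i\|_{L^2}\le C_{d'}\|G_i\|_{H^q}$. Summing squares over the output coordinates gives $\int|a|\le C_{d'}\|G\|_{H^q}$. Both sides of the representation are continuous because $q>d'/2$, so it holds pointwise. For general $R$, apply this to $G(R\,\cdot)$. ∎

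**Theorem 2 (One network for all times).** *For every $\epsilon>0$ and all sufficiently small $\delta>0$, there is a network $f:\mathbb R^{d+1}\to\mathbb R^d$ with*

$$
\sup_{0<\tau<\pi/2}\|(f-D)(\cdot,\tau)\|_{L^2(P_\tau)}\le\delta,\qquad\|f\|_{\mathcal B}\le\delta^{-(s_\star/s-1)_+-\epsilon}.
$$

*If $M$ is at least this bound and $m\ge M^2/\delta^2$, then $\varepsilon_{\rm app}\le C\delta^2$ for every $\mu$.*

*Sketch of proof.* At small noise, we expand the denoiser in the normal directions. Each term depends on $k$ tangential variables, the noise level $\sigma$, and a bounded number $p$ of normal variables. It is evaluated only in a cone where the normal variables are of order $\sigma$. The cone's cross-section has volume of order $\sigma^p$. Integration over the cone exactly offsets the extra $(p+1)/2$ derivatives required by Lemma 3. At larger noise, we invert the denominator of Bayes' formula locally in a Fourier algebra. See Appendix B. ∎

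**Theorem 3 (Sharpness of the budget exponent).** *Suppose $s<s_\star$. There are a fixed manifold in $\mathbb R^{k+1}$ and a fixed $K_0$ with the following property. For every small $\delta$, there are a law satisfying Assumptions 1–2 and a time $\tau$ such that every network $f$ satisfies*

$$
\|(f-D)(\cdot,\tau)\|_{L^2(P_\tau)}\le\delta\quad\Longrightarrow\quad\|f\|_{\mathcal B}\ge\frac{c\,\delta^{-(s_\star/s-1)}}{\sqrt{\log(1/\delta)}}.
$$

Thus a budget $\delta^{-o(1)}$ suffices throughout the class exactly when $\beta\ge r+(k-1)/2$.

## 5 Statistical Estimation via Denoising Score Matching

Set $h:=n^{-1/(2\beta+k)}$, so that $\rho_n=h^s+n^{-1/2}$.

**Theorem 4 (Oracle inequality).** *For every $\epsilon>0$, all large $n$, and all $m$, $M$ and $\mu$,*

$$
\mathbb E\,\mathcal R(\widehat f)\le C\varepsilon_{\rm app}+Cn^\epsilon\big(\rho_n^2+Mh^{s+s_\star}\big).
$$

*Sketch of proof.* For $\tau>h$, the denoiser of the empirical measure is already accurate. For $\tau\le h$, we fix the noise vector and regard the network as a function on $\mathcal M$. It splits into a piecewise polynomial on $O(h^{-k})$ cells and a remainder. The remainder of each neuron has $L^2$ norm $O(h^{r+1/2})$. Gaussian projections of the output reduce the nonlinear estimates to scalar networks without introducing $d$. See Appendix C. ∎

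**Corollary 1 (Explicit rate).** *Suppose $s\le s_\star$, and choose*

$$
M=n^{\epsilon+\frac{s_\star-s}{2\beta+k}},\qquad m\ge n^{2\epsilon+\frac{2s_\star}{2\beta+k}}.\tag{4}
$$

*Then $\mathbb E\,\mathcal R(\widehat f)\le Cn^{3\epsilon/2}\rho_n^2$ for all large $n$.*

*Proof.* Theorem 2 with $\delta=h^s\ge1/n$ gives $\varepsilon_{\rm app}\le Ch^{2s}$. Apply Theorem 4 with $\epsilon/2$, noting that $Mh^{s+s_\star}=n^\epsilon h^{2s}$. ∎

## 6 Consequences for Reverse-Process Sampling

**Sampler.** We discretize the signal-to-noise ratio $T=\cot^2\tau$. Let $J=\lceil\log_2n\rceil$. Block $0$ is $[0,1]$, and block $j$ is $[4^{j-1},4^j]$ for $1\le j\le J$. Divide each block into $n$ equal steps. This gives a grid $0=T_0<\cdots<T_N$ with $N=n(J+1)$.

Write $\Delta_i=T_{i+1}-T_i$, and let $I_j$ index the steps in block $j$. Put $\tau_i=\operatorname{arccot}\sqrt{T_i}$, and take $\mu$ uniform on $\tau_1,\ldots,\tau_{N-1}$.

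Given $f$, start from $V_0=0$ and $\bar b_0=0$. In block $j$, let $\mathcal K_j$ be the closed ball with center $\bar b_j$ and radius $2^{-j}\log n$. For $i\in I_j$, set

$$
F_i=f\Big(\frac{V_i}{\sqrt{T_i(1+T_i)}},\tau_i\Big),\qquad b_i=\operatorname{Proj}_{\mathcal K_j}F_i,\qquad V_{i+1}=V_i+\Delta_ib_i+\sqrt{\Delta_i}\,Z_i .
$$

Here $F_0:=0$, and the $Z_i$ are independent standard Gaussian vectors. At the end of the block, put $\bar b_{j+1}=n^{-1}\sum_{i\in I_j}b_i$. The output is $\bar b_{J+1}$, and $P^f$ denotes its law.

The update is the usual ancestral step, with each prediction kept near the average from the preceding block. It uses no information about $\mathcal M$, $k$, or $\beta$.

**Proposition 1 (From capped risk to Wasserstein error).** *For large $n$ and every measurable $f$,*

$$
W_1(P^f,P_0)\le C(\log n)^4\big(\mathcal R(f)^{1/2}+n^{-1/2}\big).
$$

**End-to-end Guarantee.** Let $\widehat P:=P^{\widehat f}$.

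**Theorem 5 (Minimax sampling with one shallow network).** *Suppose that Assumptions 1–2 hold and that $\beta\le r+(k-1)/2$. Fix $\epsilon>0$, and choose $M$ and $m$ as in (4). There are $C$ and $n_0$, independent of $d$ and $m$, such that*

$$
\mathbb E\,W_1(\widehat P,P_0)\le Cn^{\epsilon}\Big(n^{-\frac{\beta+1}{2\beta+k}}+n^{-\frac12}\Big),\qquad n\ge n_0 .
$$

*Proof.* Combine Proposition 1, Jensen's inequality, and Corollary 1. The factor $(\log n)^4n^{3\epsilon/4}$ is at most $Cn^\epsilon$. ∎

**Corollary 2 (Unknown intrinsic dimension).** *Take $r=1$, $M=n^\epsilon$, and $m\ge n^{1+2\epsilon}$. For every $k\ge2$, every $\beta\ge(k+1)/2$, and all large $n$,*

$$
\mathbb E\,W_1(\widehat P,P_0)\le Cn^{-\frac{k+3}{4k+2}+\epsilon}.
$$

*Proof.* Apply Theorem 5 with smoothness $(k+1)/2$. Then $s=s_\star$, and $(k+3)/(2k+1)\le1$. ∎

**Remark 1 (Optimality and memorization).** When the constants in the assumptions are large enough, every estimator has worst-case risk at least $c\rho_n$, even on a known manifold [Div22, TY23]. For $k\ge3$ and small $\epsilon$, Theorem 5 also improves polynomially on every method that returns training points. Indeed, $P_0(B(y,t))\le Ct^k$ implies that a law with $n$ atoms is at $W_1$-distance at least $cn^{-1/k}$ from $P_0$.

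## 7 Conclusion

For Hölder densities on smooth manifolds, one hidden layer and one norm constraint attain the minimax Wasserstein exponent in any ambient dimension, up to an arbitrarily small loss. Time conditioning does not change the exponent of the required path norm.

The result concerns an exact minimizer of the noise-averaged loss, and it does not address the cost of optimization. The sampler includes a projection step. We do not know whether the factor $n^\epsilon$ can be made logarithmic, or whether a path-norm constraint alone makes plain ReLU networks optimal for $\beta>(k+1)/2$.

## References

- [ADR24] I. Azangulov, G. Deligiannidis, J. Rousseau. Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804.
- [Bar93] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.
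- [BJTZ24] N. Boffi, A. Jacot, S. Tu, I. Ziemann. Shallow diffusion networks provably learn hidden low-dimensional structure. arXiv:2410.11275.
- [CCL+23] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.
- [CD15] A. Cohen, R. DeVore. Approximation of high-dimensional parametric PDEs. *Acta Numer.* 24, 2015.
- [DB26] E. Dogariu, J. Bruna. Barron optimal transport I: Generative modeling. arXiv:2610.10875.
- [Div22] V. Divol. Measure estimation on manifolds: an optimal transport approach. *Probab. Theory Related Fields* 183, 2022.
- [FSLN26] G. Fu, T. Suzuki, W. S. Lee, A. Nitanda. Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822.
- [GJ26] Y. Gao, Y. Jiao. Local analyticity and optimal statistical rates for diffusion models. arXiv:2612.10145.
- [LMX25] X. Liu, T. Mao, J. Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351.
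- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [LYZ26] F. Liu, Y. Yang, W. Zhu. Diffusion score estimation with shallow neural networks: Regularity, approximation, and finite-sample rates. arXiv:2610.27206.
- [Mon23] A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
- [MSX24] T. Mao, J. Siegel, J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.
- [OAS23] K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. *ICML*, 2023.
- [Pin94] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.
- [SAL25] A. Stéphanovitch, E. Aamari, C. Levrard. Generalization bounds for score-based generative models: a synthetic proof. arXiv:2507.04794.
- [Ste70] E. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.
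- [Ste25] A. Stéphanovitch. Regularity of the score function in generative models. Preprint, 2025.
- [TY23] R. Tang, Y. Yang. Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. *Ann. Statist.* 51, 2023.
- [TY24] R. Tang, Y. Yang. Adaptivity of diffusion models to manifold structures. *AISTATS*, 2024.
- [WWY24] A. Wibisono, Y. Wu, K. Yang. Optimal score estimation via empirical Bayes smoothing. *COLT*, 2024.
- [YZ24] Y. Yang, D.-X. Zhou. Nonparametric regression using over-parameterized shallow ReLU neural networks. *JMLR* 25, 2024.
- [ZHZ+26] Z. Zhang, K. Huang, T. Zhao, M. Wang, M. Chen. Diffusion model for manifold data: Score decomposition, curvature, and statistical complexity. arXiv:2603.20645.

# Appendix

## A Proofs for Section 3

The assumptions give

$$
ct^k\le P_0(B(y,t))\le Ct^k,\qquad y\in\mathcal M,\quad 0<t\le2.\tag{5}
$$

In particular, $\mathcal M$ is covered by $Ct^{-k}$ balls of radius $t$.

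**Proof of Lemma 1.** Cover $\mathcal M$ by at most $C$ balls $B(y_a,R_0/8)$, and let $\varphi_a$ be the chart at $y_a$. Radial bump functions give a partition of unity $\chi_a$ on $\mathcal M$, supported in $B(y_a,R_0/4)$. They also give functions $\widetilde\chi_a$ equal to one on these balls and supported in $B(y_a,R_0/2)$. In every chart, the derivatives of these functions are bounded by constants.

Expand $u\mapsto\chi_a(\varphi_a(u))\varphi_a(u)$, extended by zero, in a real Fourier series on $[-\pi,\pi]^k$. Writing $E_\nu$ for a sine or cosine of frequency $\nu$, we obtain

$$
y=\sum_{a,\nu}v_{a,\nu}\,\widetilde\chi_a(y)E_\nu(U_a^\top(y-y_a)),\qquad|v_{a,\nu}|\le C_j(1+|\nu|)^{-j}.
$$

The coefficient bound follows by integration by parts. Order the terms by increasing $|\nu|$. For a term with coefficient $v$, take $\lambda_l=|v|^{1/2}$, $g_l=|v|^{1/2}\widetilde\chi_aE_\nu$, and $e_l=v/|v|$ (any unit vector if $v=0$). This gives the stated decomposition.

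Since $\langle x,y\rangle=\sum_l\xi_l(x)g_l(y)$, the function $y\mapsto\langle x,y\rangle$ has $C^j$ norm at most $C_j\|x\|_*$ in every chart. The first two bounds in (3) follow, using the supremum norm when $|y-y'|\ge R_0$. Taking $x=y-y'$ gives

$$
|y-y'|\le C\|y-y'\|_*\le C\sum_{l\le d_0}|\xi_l(y-y')|+C|y-y'|\sum_{l>d_0}\lambda_l .
$$

For a large constant $d_0$, the last term is absorbed into the left side. Finally, $\|x\|_*\le|x|\sum_l\lambda_l$. The exponential moment follows from Jensen's inequality with weights proportional to $\lambda_l$. ∎

**Proof of Lemma 2.** Let $\sigma=\tan\tau$, and note that $\min\{\sigma,1\}\asymp\tau$. The posterior has density proportional to

$$
w(y')=\exp\Big(-\frac{|y'-y|^2}{2\sigma^2}+\frac{\langle z,y'-y\rangle}{\sigma}\Big)
$$

with respect to $P_0$. Also, $p_\tau(x\mid y)/p_\tau(x)=1/\int w\,\mathrm dP_0$.

Put $a=|y'-y|/\sigma$. By (3), $|\log w+a^2/2|\le\zeta a$ with $\zeta=C\|z\|_*$. Integrating over $a\le1$ gives $\int w\,\mathrm dP_0\ge c\tau^ke^{-\zeta}$, which proves the density-ratio bound. For $t\ge4(1+\zeta)$, (5) gives

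$$
\int_{a>t}w\,\mathrm dP_0\le e^{-t^2/8}\int e^{-a^2/8}\,\mathrm dP_0\le C\tau^ke^{-t^2/8}.
$$

Since $\zeta\le t^2/16$, the tail bound follows. Integrating that bound, and using $|D-y|\le2$, proves the estimate for $D$. ∎

**Proof of Theorem 1.** Fix $y_0\in\mathcal M$, with chart $\varphi$, and suppose $\|\xi-\xi(y_0)\|_{\ell^1}<c_0$.

Write $F\in\mathcal S^b$ if $\|\nabla^jF\|\le C_j(1+\sigma^{b-j})$ for every $j$. For $b>0$ and $\sigma\le1$,

$$
(1+\sigma^{b-i})(1+\sigma^{b-j})\le C(1+\sigma^{b-i-j}).
$$

Hence $\mathcal S^b$ is closed under products and under reciprocals of functions bounded below. Leibniz's rule also gives $\sigma\mathcal S^b\subset\mathcal S^{b+1}$.

*Step I: Centering.* Up to an additive constant, $\Psi_\xi(y)$ equals $|y-y_0|^2/2$ plus a function with $C^2$ norm at most $Cc_0$. Choose a small constant $R_1<R_0/7$, and then choose $c_0$ small. We can arrange that:

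- $\nabla^2(\Psi_\xi\circ\varphi)\succeq I/2$ on $|u|\le6R_1$;
- the minimizer $\hat u(\xi)$ on that ball satisfies $|\hat u|\le R_1$;
- with $\hat y=\varphi(\hat u)$, we have $\Psi_\xi(y)-\Psi_\xi(\hat y)\ge R_1^2$ whenever $|y-y_0|\ge2R_1$.

By the implicit function theorem, all derivatives of $\hat u$ are bounded by constants. We have $\mathcal D=\hat y+\sigma I_1/I_0$, where

$$
I_i=\sigma^{-k}\int\Big(\frac{y-\hat y}{\sigma}\Big)^{i}e^{-(\Psi_\xi(y)-\Psi_\xi(\hat y))/\sigma^2}P_0(\mathrm dy),\qquad i=0,1.
$$

Since $\hat u$ is a critical point, restricting to $|y-\hat y|\le R_1\sigma$ gives $I_0\ge c$. It therefore suffices to prove $I_i\in\mathcal S^\beta$.

*Step II: Rescaling.* Split the integral using a smooth cutoff that equals one for $|u|\le2R_1$ and vanishes for $|u|\ge3R_1$. Every derivative of the outer part is bounded, because it contains a factor at most $e^{-R_1^2/\sigma^2}$. The inner part equals

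$$
\int Q(\hat u+\sigma\zeta)\,a_i(\xi,\sigma,\zeta)\,\mathrm d\zeta.\tag{6}
$$

Here $Q$ is the product of the cutoff, $p_0\circ\varphi$, and the volume Jacobian, so $\|Q\|_{C^\beta(\mathbb R^k)}\le C$. The kernel is

$$
a_i=\chi_1(\sigma\zeta)\Big(\int_0^1\nabla\varphi(\hat u+\vartheta\sigma\zeta)\zeta\,\mathrm d\vartheta\Big)^{i}e^{-H},
$$

$$
H=\int_0^1(1-\vartheta)\nabla^2(\Psi_\xi\circ\varphi)(\hat u+\vartheta\sigma\zeta)[\zeta,\zeta]\,\mathrm d\vartheta .
$$

The cutoff $\chi_1$ equals one on $B(0,4R_1)$ and is supported in $B(0,5R_1)$. On the support of $a_i$, we have $H\ge|\zeta|^2/4$. Thus every derivative of $a_i$ of order $j$ in $(\xi,\sigma,\zeta)$ is bounded by $C_je^{-|\zeta|^2/8}$.

*Step III: Differentiation.* Fix $\sigma_0\in(0,1]$. Mollifying at scale $\sigma_0$, with a kernel having enough vanishing moments, gives $Q=Q_1+Q_2$ with

$$
\|\nabla^jQ_1\|_\infty\le C_j(1+\sigma_0^{\beta-j}),\qquad\|Q_2\|_\infty\le C\sigma_0^\beta.
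$$

For $Q_1$, differentiate (6) directly. For $Q_2$, first rewrite (6) as

$$
\int Q_2(u)\,\sigma^{-k}a_i\big(\xi,\sigma,(u-\hat u)/\sigma\big)\,\mathrm du .
$$

Each derivative then costs at most a factor $\sigma^{-1}$. At $\sigma=\sigma_0$, both contributions to the $j$th derivative are at most $C_j(1+\sigma_0^{\beta-j})$. Hence $I_i\in\mathcal S^\beta$. ∎

## B Proofs for Section 4

In this appendix, $h>0$ is a free small parameter. Fix $\epsilon_1\in(0,1)$, on which constants may depend, and put

$$
L=\log(1/h),\qquad\eta=h^{\epsilon_1}.
$$

Call $(x,\tau)$ *typical* if $x=y\cos\tau+z\sin\tau$, where $y\in\mathcal M$ and $|\langle e_l,z\rangle|\le lL$ for all $l$. For such $z$, we have $\|z\|_*\le CL$. The pair $(X_\tau,\tau)$ is typical outside an event of probability $Ce^{-L^2/2}$. We will also use

$$
\|f(X_\tau,\tau)\|_{L^4}\le C\|f\|_{\mathcal B}.\tag{7}
$$

This holds because every unit linear form of $X_\tau$ has bounded moments.

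Fix $\chi\in C_c^\infty((-2,2);[0,1])$ with $\chi=1$ on $[-1,1]$. Fix also $\omega\in C_c^\infty((-1,1);[0,1])$ with $\sum_{i\in\mathbb Z}\omega(\cdot-i)=1$.

### B.1 Small Noise

**Proposition 2.** *For small $h$, there is a network $f_0$ such that, for all $\tau$,*

$$
\|f_0\|_{\mathcal B}\le\eta^{-k-s-1}h^{-(s_\star-s)_+},\qquad\|f_0-\chi(\tau/\eta)D\|_{L^2(P_\tau)}\le\eta^{-k-s-1}h^s .
$$

*Proof.* At a typical point, write $\sigma=\tan\tau$ and $\bar x=x/\cos\tau=y+\sigma z$.

*Step I: Expansion in the normal directions.* For $a\in\mathbb Z^{d_0}$, let $\omega_a(w)=\prod_{l\le d_0}\omega(w_l/\eta-a_l)$. Keep the indices $a$ for which $\omega_a(A\bar x)\ne0$ at some typical point with $\tau\le2\eta$. Let $y_a$ be the $y$ of one such point. Then $|\eta a-Ay_a|\le C\eta L$, so at most $\eta^{-k}L^C$ indices are kept.

Fix one of them, and use the chart at $y_a$. Set $u=U^\top(\bar x-y_a)$. When $|u|<R_0$, set $v=\bar x-\varphi(u)$, so that $U^\top v=0$. If also $|y-y_a|<R_0$, then $y=\varphi(u')$ with $|u-u'|=\sigma|U^\top z|\le C\sigma L$. Consequently,

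$$
|\langle e_l,v\rangle|\le C\sigma lL\quad\text{for all }l,\qquad\|v\|_*\le C\sigma L.\tag{8}
$$

Suppose that $\chi(\tau/\eta)\omega_a(A\bar x)\ne0$. Then $\sigma\le3\eta$, and (3) gives $|y-y_a|+|u|\le C\eta L$. In particular, (8) applies. The function $\langle v,\varphi(\cdot)\rangle$ has zero gradient at the origin and Hessian bounded by $C\|v\|_*$. Therefore

$$
|\langle v,y'-\varphi(u)\rangle|\le C\|v\|_*\,|y'-\varphi(u)|\,\big(|u|+|y'-\varphi(u)|\big),\qquad y'\in\mathcal M.
$$

For $y'$ outside the chart, this inequality follows directly from (3).

Consider $\vartheta\mapsto\mathcal D(\xi(\varphi(u)+\vartheta v),\sigma)$ on $[0,1]$. Its $J$th derivative is the joint posterior cumulant of $Y$ and $J$ copies of

$$
W=\langle v,Y-\varphi(u)\rangle/\sigma^2.
$$

By Lemma 2, every fixed posterior $L^j$ norm of $|Y-\varphi(u)|$ is at most $C_j\sigma L$. The posterior $L^J$ norm of $W$ is thus at most $C_J\eta L^3$. Since $|Y|\le1$, the cumulant is at most $C_J(\eta L^3)^J$.

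Take $J=\lceil2s/\epsilon_1\rceil$. Taylor's formula gives

$$
D(x,\tau)=\sum_{j<J}\frac1{j!}\sum_{\mathbf l\in\mathbb N^j}\Big(\prod_{i=1}^jl_i\lambda_{l_i}\Big)c_{\mathbf l}(u,\sigma)\prod_{i=1}^j\frac{\langle e_{l_i},v\rangle}{l_i}+O(h^s),\tag{9}
$$

where $c_{\mathbf l}(u,\sigma)=\partial_{\xi_{l_1}}\cdots\partial_{\xi_{l_j}}\mathcal D(\xi(\varphi(u)),\sigma)$. The weights in parentheses have sum at most $C$.

*Step II: One term on a cone.* Fix $\mathbf l$. Define a linear map $B:\mathbb R^d\to\mathbb R^p$ by

$$
w=Bv=(w_0,w_1,\ldots,w_j),\qquad w_0=Av,\quad w_i=\langle e_{l_i},v\rangle/l_i .
$$

If necessary, append a zero coordinate so that $k+p$ is even. Both $p$ and $\|B\|$ are at most $C$. On the cone

$$
\mathcal C=\{(u,\sigma,w)\in\mathbb R^{k+1+p}:\ |w|<L^2\sigma\},
$$

define, for $|u|<R_0$,

$$
F(u,\sigma,w)=\chi\Big(\frac{\arctan\sigma}{\eta}\Big)\,\omega_a(A\varphi(u)+w_0)\,c_{\mathbf l}(u,\sigma)\,w_1\cdots w_j .
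$$

This function vanishes unless $\sigma\le3\eta$ and $|u|+|w|\le C\eta L^2$. It therefore extends smoothly by zero to all of $\mathcal C$.

Theorem 1 gives $\|\nabla^ic_{\mathbf l}\|\le C_i(1+\sigma^{s-j-i})$. On the cone, the derivatives of order $i$ of $c_{\mathbf l}w_1\cdots w_j$ are thus at most $C_iL^{2j}(1+\sigma^{s-i})$. Each derivative of a cutoff costs $C/\eta$. For $\sigma\le3\eta$, we have $\eta^{-1}\le3\sigma^{-1}$ and $\eta^{-i}\le C_i\eta^{-s}(1+\sigma^{s-i})$. It follows that

$$
\|\nabla^iF\|\le C_i\Lambda(1+\sigma^{s-i}),\qquad\Lambda:=\eta^{-s}L^{2J}.\tag{10}
$$

We now remove the singularity at the tip of the cone. Let $S=\lceil s\rceil$, and put

$$
F_h(u,\sigma,w)=\sum_{i=1}^S(-1)^{i-1}\binom SiF(u,\sigma+ih,w).
$$

The shifted points remain in $\mathcal C$. Up to sign, $F-F_h$ is an $S$th finite difference. Since $-1<s-S\le0$, (10) yields

$$
|F-F_h|\le C\Lambda\int_{[0,h]^S}(1+\vartheta_1^{s-S})\,\mathrm d\vartheta\le C\Lambda h^s.\tag{11}
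$$

The order required by Lemma 3 in dimension $k+1+p$ is the integer $q=s_\star+(p+1)/2$. Again by (10),

$$
\|F_h\|_{H^q(\mathcal C)}^2\le C\Lambda^2\int_0^1\big(1+(\sigma+h)^{2s-2q}\big)(L^2\sigma)^p\,\mathrm d\sigma\le\Lambda^2L^Ch^{-2(s_\star-s)_+}.\tag{12}
$$

The last step uses $2s-2q+p=2(s-s_\star)-1$, in which $p$ has cancelled.

*Step III: Extension.* Stein's theorem [Ste70, Chapter VI, §3] gives a linear $H^q$ extension operator for the region above a Lipschitz graph. Its norm depends only on the dimension, the order, and the Lipschitz bound. The cone lies above the 1-Lipschitz graph $\sigma=|w|/L^2$, so this norm is at most $C$.

Extend $F_h$ coordinatewise. Multiply the extension by a smooth cutoff $\kappa$ that equals one on $B(0,c_1)$ and is supported in $B(0,2c_1)$, where $c_1$ is a small constant. Call the result $G$. It is continuous, it equals $F_h$ on $\mathcal C$ for small $h$, and its $H^q$ norm obeys the bound in (12).

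We claim that, at every typical point,

$$
\big|G(u,\sigma,Bv)-\chi(\tau/\eta)\,\omega_a(A\bar x)\,c_{\mathbf l}\,w_1\cdots w_j\big|\le C\Lambda h^s,\tag{13}
$$

where both terms are read as zero if $|u|\ge R_0$. By (11), it suffices to show that $(u,\sigma,Bv)\in\mathcal C$ whenever either term is nonzero.

For the second term, this follows from (8). For the first, suppose that $\kappa(u,\sigma,Bv)\ne0$. If $\sigma\ge L^{-3/2}$, then $|Bv|\le C(1+\sigma L)<L^2\sigma$. Otherwise,

$$
|A(y-\varphi(u))|\le2c_1+CL^{-1/2},\qquad|u|\le2c_1 .
$$

By (3) and the choice of $c_1$, this gives $|y-y_a|<R_0$, so (8) applies. The claim follows.

*Step IV: Conversion to a network.* The map

$$
(u,\sigma,w)\longmapsto\Big(\frac{u+U^\top y_a}{\sqrt{1+\sigma^2}},\ \frac{w+B\varphi(u)}{\sqrt{1+\sigma^2}},\ \arctan\sigma\Big)
$$

is injective and sends $(u,\sigma,Bv)$ to $(U^\top x,Bx,\tau)$. On a neighborhood of the support of $G$, it and its inverse have bounded derivatives. Hence $G(u,\sigma,Bv)=\widetilde G(U^\top x,Bx,\tau)$ for a compactly supported $\widetilde G$ with $\|\widetilde G\|_{H^q}\le C\|G\|_{H^q}$.

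The argument of $\widetilde G$ is a linear function of $(x,\tau)$, with operator norm at most $C$. At typical points, its length is at most $CL$. Lemma 3 therefore gives a network that agrees with this function at all typical points, with path norm at most $\Lambda L^Ch^{-(s_\star-s)_+}$.

Sum these networks over $a$, $j$ and $\mathbf l$, using the weights in (9). The sum $f_0$ has path norm at most $\eta^{-k-s}L^Ch^{-(s_\star-s)_+}$. By (9) and (13), its error at typical points is at most $\eta^{-k-s}L^Ch^s$. By (7), the remaining event contributes at most $C(1+\|f_0\|_{\mathcal B})e^{-L^2/8}$ to the $L^2$ error. Since $L^C=o(\eta^{-1})$, the proposition follows. ∎

### B.2 Large Noise

**Proposition 3.** *For small $h$, there is a network $f_1$ such that, for all $\tau$,*

$$
\|f_1\|_{\mathcal B}\le\eta^{-k-4r-9},\qquad\|f_1-(1-\chi(\tau/\eta))D\|_{L^2(P_\tau)}\le h^s .
$$

*Proof.* For $F(x,\tau)=\int e^{\mathrm i\zeta\cdot(x,\tau)}\mathfrak m(\mathrm d\zeta)$, define

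$$
\|F\|_{\mathcal W}=\int(1+\eta^4|\zeta|)^{r+1}|\mathfrak m|(\mathrm d\zeta).
$$

The scalar functions of finite norm form a unital Banach algebra, and the norm is also submultiplicative when one factor is vector-valued. A fixed $C_c^\infty$ function of one unit linear form, translated and dilated to any scale at least $\eta^4$, has norm at most $C$.

*Step I: Cells.* Let $x_l=\langle e_l,x\rangle$ and $d_1=\lceil\sqrt L\rceil$. For $\nu\in\mathbb N\times\mathbb Z^{d_1}$, put $\bar\tau=\nu_0\eta^4$ and

$$
\omega_\nu(x,\tau)=\omega(\tau/\eta^4-\nu_0)\prod_{l\le d_1}\omega(L^3x_l/\bar\tau-\nu_l).
$$

Keep the indices whose support contains a typical point with $\tau\ge\eta$. For each, select such a point $(x^\nu,\tau^\nu)$, with associated $y^\nu\in\mathcal M$.

There are at most $C\eta^{-4}$ values of $\nu_0$. Fix one, and restrict $y$ to one of $C\eta^{-k}$ balls of radius $\eta$ covering $\mathcal M$. Each $x_l$ with $l\le d_1$ then ranges over an interval of length $C\bar\tau d_1L$. The number of kept indices is therefore at most

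$$
C\eta^{-k-4}(Cd_1L^4)^{d_1}\le\eta^{-k-4}e^{C\sqrt L\log L}.
$$

Each kept index satisfies $\|\omega_\nu\|_{\mathcal W}\le C^{d_1+1}$.

Let $(x,\tau)$ be a typical point in the support of $\omega_\nu$, and write $\alpha=\cos\tau^\nu$. Then $|\langle e_l,x-\alpha y\rangle|\le C\bar\tau lL$, and the same holds for $x^\nu-\alpha y^\nu$. Since $d_1\ge d_0$ for small $h$, (3) gives $\alpha|y-y^\nu|\le C\bar\tau L$. Hence

$$
|x_l-x_l^\nu|\le\delta_l:=\begin{cases}2\bar\tau L^{-3},&l\le d_1,\\ C\bar\tau lL,&l>d_1,\end{cases}\qquad\sum_l\lambda_l\delta_l\le C\bar\tau L^{-3}.
$$

The last bound uses $\lambda_l\le Cl^{-10}$. By Lemma 2, for a large constant $C'$, the posterior at $(x,\tau)$ gives mass at least $1-Ce^{-L^2}$ to

$$
S_\nu=\{y'\in\mathcal M:\ \alpha|y'-y^\nu|\le C'\bar\tau L\}.
$$

*Step II: Local inversion.* Let $\pi_\nu$ be the posterior at $(x^\nu,\tau^\nu)$, conditioned on $S_\nu$. Put $a(\tau)=\cos\tau/\sin^2\tau$ and $b(\tau)=\cot^2\tau/2$, and let $\Delta a,\Delta b$ be their increments from $\tau^\nu$ to $\tau$. The posterior at $(x,\tau)$, conditioned on $S_\nu$, is proportional to $e^{W_{y'}}\pi_\nu(\mathrm dy')$, where

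$$
W_{y'}=(a(\tau^\nu)+\Delta a)\sum_l\lambda_l(x_l-x_l^\nu)\big(g_l(y')-g_l(y^\nu)\big)+\Delta a\,\langle x^\nu,y'-y^\nu\rangle-\Delta b\,|y'|^2 .
$$

Multiply each $x_l-x_l^\nu$ by $\chi((x_l-x_l^\nu)/\delta_l)$. Multiply $\Delta a$ and $\Delta b$ by $\chi((\tau-\tau^\nu)/(2\eta^4))$. These changes do not affect typical points of the cell.

The modified spatial increments have $\mathcal W$-norm at most $C\delta_l$. The modified time increments have norm at most $C\eta$, because $|a^{(j)}|+|b^{(j)}|\le C_j\eta^{-2-j}$ on the support of the cutoff. For $y'\in S_\nu$, the modified exponent therefore satisfies

$$
\|W_{y'}\|_{\mathcal W}\le C\Big(\frac{\alpha}{\bar\tau^2}+\eta\Big)\bar\tau L^{-3}|y'-y^\nu|+C\eta L\le CL^{-2}.
$$

Thus $\int e^{W_{y'}}\pi_\nu(\mathrm dy')$ is within $1/2$ of the unit of the algebra, and a Neumann series inverts it. The function

$$
F_\nu=\frac{\int y'e^{W_{y'}}\pi_\nu(\mathrm dy')}{\int e^{W_{y'}}\pi_\nu(\mathrm dy')}
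$$

has $\|F_\nu\|_{\mathcal W}\le C$ and $|F_\nu|\le1$.

Set $F=(1-\chi(\tau/\eta))\sum_\nu\omega_\nu F_\nu$. Then $|F|\le1$ and $\|F\|_{\mathcal W}\le\eta^{-k-4}e^{C\sqrt L\log L}$. At typical points, $F$ differs from $(1-\chi(\tau/\eta))D$ by at most $Ce^{-L^2}$.

*Step III: Conversion to a network.* On $[-1,1]$, Taylor's formula writes a smooth function $G$ as a polynomial of degree at most $r$ plus

$$
\frac1{r!}\int_{-1}^1G^{(r+1)}(b)(t-b)_+^r\,\mathrm db .
$$

The polynomial is a combination of the functions $(t+j)_+^r$, $1\le j\le r+1$. Hence $G$ agrees there with a network of path norm at most $C\|G\|_{C^{r+1}}$.

It follows that each plane wave $e^{\mathrm i\zeta\cdot(x,\tau)}$ agrees, on the slab $|\zeta\cdot(x,\tau)|\le L|\zeta|$, with a complex network of path norm at most $C(1+L|\zeta|)^{r+1}$. The pair $(X_\tau,\tau)$ leaves a given slab with probability at most $Ce^{-cL^2}$.

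Integrate these networks against the Fourier measure of $F$, and take the real part. The resulting $f_1$ satisfies

$$
\|f_1\|_{\mathcal B}\le C(L/\eta^4)^{r+1}\|F\|_{\mathcal W}\le\eta^{-k-4r-9}.
$$

Minkowski's inequality and (7) give $\|f_1-F\|_{L^2(P_\tau)}\le C\eta^{-k-4r-9}e^{-cL^2}$. All the errors are smaller than any fixed power of $h$ as $h\to0$. ∎

### B.3 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Let $f=f_0+f_1$ and $C_1=k+s+4r+10$. The error of $f$ is at most $h^{s-C_1\epsilon_1}$, and its path norm is at most $h^{-(s_\star-s)_+-C_1\epsilon_1}$. The number $C_1$ does not depend on $\epsilon_1$. Choose $\epsilon_1$ small in terms of $\epsilon$, and choose $h$ so that $h^{s-C_1\epsilon_1}=\delta$. This proves the first claim.

For the second, use Maurey's sampling argument. Draw $m$ independent neurons from the normalized variation measure representing $f$. Their suitably weighted average lies in $\mathcal F_{m,M}$ and has mean $f$. By (7), its variance, integrated over $P_\tau$ and $\mu$, is at most $CM^2/m$. ∎

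**Proof of Theorem 3.** Choose a smooth closed hypersurface in the unit ball that coincides with $\{x_{k+1}=0\}$ inside $B(0,1/2)$. Let $\tau=\arctan\sigma$, with $\sigma$ small, and use the coordinates $x/\cos\tau=(u,v)\in\mathbb R^k\times\mathbb R$. Fixing $\tau$ and making this substitution increases path norms by at most a constant factor.

Let $b\ne0$ be smooth, with integral zero and support in $(-1/2,1/2)^k$. Let $u_j$ enumerate $\sigma\mathbb Z^k\cap B(0,1/8)$. For signs $\varepsilon_j$, multiply the uniform density on the flat part by

$$
1+\sigma^\beta\sum_j\varepsilon_jb\big((u-u_j)/\sigma\big).
$$

These laws satisfy Assumption 2 with a common $K_0$. Let $\bar b$ be the convolution of $b$ with the standard Gaussian density. For $|u|\le1/4$ and $|v|\le\sigma$, the nonflat part contributes only exponentially small terms to the noisy density and its gradient. Tweedie's identity then gives, for the first coordinate of the denoiser,

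$$
D_1(u,v)=u_1+\sigma^s\sum_j\varepsilon_j\,\partial_1\bar b\big((u-u_j)/\sigma\big)+O(\sigma^{s+\beta}).
$$

The function $\partial_1\bar b$ is analytic, nonzero, and decaying, so it is not a polynomial on the unit cube. We can therefore choose $\phi\in C_c^\infty((-1/2,1/2)^k)$ that is orthogonal to polynomials of degree at most $r$ and satisfies $\int\phi\,\partial_1\bar b=1$. Define

$$
\mathcal L(F)=\frac1{2\sigma}\int_{|v|\le\sigma}\int F_1(u,v)\sum_j\varepsilon_j\phi\big((u-u_j)/\sigma\big)\,\mathrm du\,\mathrm dv.
$$

The noisy density is at least $c/\sigma$ on the region of integration, so $|\mathcal L(F)|\le C\|F\|_{L^2(P_\tau)}$. Averaging over independent uniform signs gives $\mathbb E\,\mathcal L(D)\ge c\sigma^s$.

For fixed $v$, a neuron is a polynomial of degree at most $r$ on all but $C\sigma^{1-k}$ of the cubes. On the remaining cubes, it is at most $C\sigma^r$. Its inner integral is thus a Rademacher sum with standard deviation at most

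$$
C\sigma^{k+r+(1-k)/2}=C\sigma^{s_\star}.
$$

Hoeffding's inequality on a $\sigma^{s_\star}$-net of the parameters yields

$$
\mathbb E\sup_{\|f\|_{\mathcal B}\le M}|\mathcal L(f)|\le CM\sigma^{s_\star}\sqrt{\log(1/\sigma)}.
$$

If every sign pattern admitted an approximant with error at most $\delta$ and path norm at most $M$, we would have

$$
c\sigma^s\le C\delta+CM\sigma^{s_\star}\sqrt{\log(1/\sigma)}.
$$

Taking $\sigma^s=2C\delta/c$ proves the theorem. ∎

## C Proofs for Section 5

Here $h=n^{-1/(2\beta+k)}$ and $L=\log n$. We write $P=P_0$, and $P_n$ for the empirical measure. Note that $n^{-1/2}=h^{\beta+k/2}$.

Let $d_n=\lceil n^{\epsilon_2}\rceil$, where $\epsilon_2=\min\{\epsilon,\beta/(2\beta+k)\}$. Then $d_n\le nh$ for large $n$. By Lemma 1, $\mathcal M$ lies within $Cn^{-r-1}$ of the span of $e_1,\ldots,e_{d_n}$. Project the inner weights onto this span and discretize them. This shows that the neurons $\psi_\theta|_{\mathcal M}$, $|\theta|\le1$, have a uniform $Cn^{-r-1}$-net of cardinality at most $e^{Cd_nL}$.

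### C.1 Empirical Process Tools

We use Bernstein's inequality in Hilbert space [Pin94]. An average of $n$ i.i.d. vectors, bounded by $b$ and with second moment at most $v^2$, deviates from its mean by more than $C(v\sqrt{t/n}+bt/n)$ with probability at most $2e^{-t}$. Thus, for $H\ge1$, the largest deviation among $e^H$ such averages has $L^q$ norm at most

$$
C_q\big(v\sqrt{H/n}+bH/n\big).\tag{14}
$$

Partition $\mathcal M$ into the Voronoi cells $Q$ of a maximal $h$-separated set. On each cell, consider polynomials of degree at most $r$ in the chart at its center. Let $\Pi$ be the $L^2(P)$ projection onto the resulting piecewise polynomials.

In its chart, each cell lies between balls of radii $ch$ and $h$. Hence there is an orthonormal basis $(\phi_{Q,i})$ with $|\phi_{Q,i}|\le Ch^{-k/2}\mathbf 1_Q$. In particular, $\Pi$ is bounded on $L^\infty$.

**Lemma 4 (Remainder of a neuron).** *For $|\theta|\le1$,*

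$$
\|(I-\Pi)\psi_\theta\|_\infty\le Ch^r,\qquad\|(I-\Pi)\psi_\theta\|_{L^2(P)}\le Ch^{r+1/2}.
$$

*Proof.* Let $G(y)=\theta\cdot(y,1)$. On a cell where $G$ has constant sign, Taylor's formula gives error $Ch^{r+1}$. On any other cell, compare $y$ with a point of opposite sign to obtain

$$
|G(y)|\le C\big(h|\nabla_{\mathcal M}G(y)|+h^2\big)\le Ch.
$$

This proves the uniform bound. Let $G^{(t)}$ be $G$ truncated to $[-t,t]$. Integration by parts on $\mathcal M$ gives

$$
\int_{|G|<t}|\nabla_{\mathcal M}G|^2\,\mathrm d\mathrm{vol}=-\int G^{(t)}\Delta_{\mathcal M}G\,\mathrm d\mathrm{vol}\le Ct.
$$

On cells with a sign change, compare the projection with the zero polynomial. Their total squared error is at most

$$
Ch^{2r-2}\int_{|G|<Ch}\big(h^2|\nabla_{\mathcal M}G|^2+h^4\big)\,\mathrm dP\le Ch^{2r+1}.\qquad∎
$$

For a network $v$ on $\mathbb R^d$, define

$$
\mathcal N(v):=P|v|+\sqrt{d_n}\,h^{s_\star}\|v\|_{\mathcal B}.
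$$

**Lemma 5 (Uniform deviations).** *Fix a measurable $W:\mathcal M\to\mathbb R^d$ with $|W|\le1$. There are random variables $\Gamma_W,\Gamma,\Gamma'$, each with $L^q$ norm at most $C_qL^2h^\beta$ for every $q\ge1$, such that all $\mathbb R^d$-valued networks $v$ satisfy*

$$
|(P_n-P)\langle v,W\rangle|\le\Gamma_W\,\mathcal N(v),\tag{15}
$$

$$
\big|(P_n-P)|v|\big|\le\Gamma\,\mathcal N(v),\tag{16}
$$

$$
P\min\{|v|^2,h^2\}\le CP_n|v|^2+h\Gamma'\big(\mathcal N(v)+n^{-1}\big).\tag{17}
$$

*Only $\Gamma_W$ depends on $W$.*

*Proof.* Set

$$
S_1=h^{-k/2}\max_{Q,i}|(P_n-P)(\phi_{Q,i}W)|,\qquad S_2=\sup_{|\theta|\le1}\big|(P_n-P)\big(W(I-\Pi)\psi_\theta\big)\big|.
$$

The coefficients of $\Pi v$ are at most $Ch^{-k/2}\int_Q|v|\,\mathrm dP$. Hence

$$
|(P_n-P)\langle v,W\rangle|\le CS_1P|v|+S_2\|v\|_{\mathcal B}.
$$

For $S_1$, apply (14) with second-moment bound $h^{-k}$, uniform bound $Ch^{-k}$, and $H=CL$. This gives $\|S_1\|_q\le C_qLh^\beta$. For $S_2$, use Lemma 4, the net of neurons, and $d_n\le nh$ to get

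$$
\|S_2\|_q\le C_qL\sqrt{d_n}\,h^{r+1/2}n^{-1/2}=C_qLh^\beta\sqrt{d_n}\,h^{s_\star}.
$$

The net error $Cn^{-r-1}$ is absorbed because $h\ge1/n$. This proves (15). The same argument applies to scalar networks when the $W(Y_i)$ are replaced by independent Rademacher signs.

Now let $\Phi$ be 1-Lipschitz with $\Phi(0)=0$. By the contraction principle [LT91, Theorem 4.12], composition with $\Phi$ increases the $L^q$ norm of an absolute Rademacher supremum by at most a factor two. Together with symmetrization, this gives

$$
\Big\|\sup_{v\text{ scalar},\ \mathcal N(v)\le1}|(P_n-P)\Phi(v)|\Big\|_q\le C_qLh^\beta.\tag{18}
$$

Taking $\Phi(t)=|t|$ and using homogeneity proves (16) for scalar networks.

Next take $\Phi(t)=\min\{t^2,h^2\}/(2h)$. Apply (18) to $2^{-i}\Phi(2^i\,\cdot)$ for the $O(L)$ values $2^i\in[1/n,2n]$. When $\mathcal N(v)>n$, use $0\le\Phi\le1\le\mathcal N(v)/n$ instead. Summing the resulting suprema gives a variable $\Gamma'$ of the stated size such that, for all scalar $v$,

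$$
|(P_n-P)\min\{v^2,h^2\}|\le h\Gamma'(\mathcal N(v)+n^{-1}).
$$

Finally, let $v$ be vector-valued, and let $G\sim\mathcal N(0,I_d)$ be independent of the sample. Apply the scalar inequalities to $\langle G,v\rangle$, and average over $G$. We have

$$
\mathbb E_G|\langle G,v\rangle|=\sqrt{2/\pi}\,|v|,\qquad\mathbb E_G\,\mathcal N(\langle G,v\rangle)\le\sqrt{2/\pi}\,\mathcal N(v),
$$

$$
c\min\{|v|^2,h^2\}\le\mathbb E_G\min\{\langle G,v\rangle^2,h^2\}\le|v|^2.
$$

These relations prove (16) and (17), after multiplying $\Gamma'$ by a constant. ∎

Let $\widehat p_\tau$ and $\widehat D$ be the noisy density and the denoiser obtained by replacing $P$ with $P_n$. Put $E_\tau=\{\widehat p_\tau<p_\tau/2\}$.

**Lemma 6 (Empirical denoiser).** *For every $\tau$,*

$$
\mathbb E\,P_\tau(E_\tau)\le\frac{C\tau^{-k}}n,\qquad\mathbb E\int|\widehat D-D|^2\,\widehat p_\tau\le\frac{CL^2\tau^{2-k}}n.
$$

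*Proof.* For fixed $x$, both $\widehat p_\tau(x)-p_\tau(x)$ and

$$
\widehat p_\tau(x)(\widehat D-D)(x,\tau)=\frac1n\sum_i\big(Y_i-D(x,\tau)\big)p_\tau(x\mid Y_i)
$$

are averages of centered i.i.d. variables. Computing their variances and using Lemmas 1 and 2 gives

$$
\mathbb E\int\frac{(\widehat p_\tau-p_\tau)^2}{p_\tau}\le\frac{C\tau^{-k}}n,\qquad\mathbb E\int\frac{\widehat p_\tau^2\,|\widehat D-D|^2}{p_\tau}\le\frac{C\tau^{2-k}}n.
$$

The first estimate bounds $P_\tau(E_\tau)$. The second bounds the required integral over $E_\tau^c$. On $E_\tau$, use Jensen's inequality and Lemma 2, separating the event $\|Z\|_*>L$:

$$
\int_{E_\tau}|\widehat D-D|^2\widehat p_\tau\le\frac1n\sum_i\int_{E_\tau}|Y_i-D|^2p_\tau(\cdot\mid Y_i)\le C\tau^2\Big(L^2\int_{E_\tau}\widehat p_\tau+\frac1n\Big).
$$

Since $\int_{E_\tau}\widehat p_\tau\le P_\tau(E_\tau)$, the claim follows. ∎

### C.2 Proof of Theorem 4

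Let $f_*$ attain $\varepsilon_{\rm app}$, and put $v=\widehat f-f_*$. Define

$$
v_{\tau,z}(y)=v(y\cos\tau+z\sin\tau,\tau),\qquad W_{\tau,z}(y)=y-D(y\cos\tau+z\sin\tau,\tau),
$$

$$
x_\tau^2=\mathbb E_ZP_n|v_{\tau,Z}|^2,\qquad I_\tau=\mathbb E_ZP_n\langle v_{\tau,Z},W_{\tau,Z}\rangle,\qquad b=\sqrt{d_n}\,h^{s_\star}M.
$$

*Step I: The basic inequality.* Compare the losses of $\widehat f$ and $f_*$ in (2), and apply Young's inequality. This gives

$$
\int x_\tau^2\,\mathrm d\mu\le4\widehat\varepsilon+4\int I_\tau\,\mathrm d\mu,\qquad\widehat\varepsilon:=\iint|f_*-D|^2\,\widehat p_\tau\,\mathrm dx\,\mathrm d\mu,\tag{19}
$$

where $\mathbb E\widehat\varepsilon=\varepsilon_{\rm app}$.

Fixing $\tau$ and $z$ turns a neuron with spatial weight $w$ into a neuron in $y$ with parameter length at most $C(1+|w\cdot z|)$. Minkowski's inequality therefore gives $\mathbb E_Z\|v_{\tau,Z}\|_{\mathcal B}^2\le CM^2$.

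Let $\mathcal G=\{\Gamma\le1/2\}$. A sufficiently high moment in Lemma 5 gives $\mathbb P(\mathcal G^c)\le C/n$. On $\mathcal G$, (16) implies, for every network $v'$ on $\mathbb R^d$, that

$$
\mathcal N(v')\le2P_n|v'|+2\sqrt{d_n}\,h^{s_\star}\|v'\|_{\mathcal B}.
$$

Hence, on $\mathcal G$,

$$
\big(\mathbb E_Z\,\mathcal N(v_{\tau,Z})^2\big)^{1/2}\le C(x_\tau+b).\tag{20}
$$

*Step II: The linear term.* Since $D$ is a conditional mean, $\mathbb E_ZP\langle v_{\tau,Z},W_{\tau,Z}\rangle=0$. The function $W_{\tau,z}$ does not depend on the sample, and Lemma 2 bounds it by $C\tau(1+\|z\|_*)$. Let $\Gamma_{\tau,z}$ be the variable in (15) for $W_{\tau,z}$ divided by this bound.

For $\tau\le h$, Cauchy–Schwarz and (20) give $I_\tau\le H_\tau(x_\tau+b)$ on $\mathcal G$, where

$$
H_\tau=Ch\big(\mathbb E_Z[(1+\|Z\|_*)^2\Gamma_{\tau,Z}^2]\big)^{1/2},\qquad\mathbb EH_\tau^2\le CL^4h^{2s}.
$$

For $\tau>h$, we instead write $I_\tau=\int\langle v,\widehat D-D\rangle\widehat p_\tau\le H_\tau x_\tau$, with $H_\tau^2=\int|\widehat D-D|^2\widehat p_\tau$. In this range, $\tau^{2-k}/n\le C\rho_n^2$. Lemma 6 thus gives $\mathbb EH_\tau^2\le CL^2\rho_n^2$.

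Insert these bounds into (19), and absorb the terms $H_\tau x_\tau$ by Young's inequality. We obtain

$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\int x_\tau^2\,\mathrm d\mu\Big]\le C\big(\varepsilon_{\rm app}+L^4\rho_n^2+L^2h^sb\big).\tag{21}
$$

*Step III: Population risk.* For $\tau\le h$, (17) and (20) give, on $\mathcal G$,

$$
\int\min\{|v|^2,\tau^2\}\,p_\tau\le Cx_\tau^2+Ch\Gamma'(x_\tau+b+n^{-1}).
$$

For $\tau>h$, the same integral is at most $2x_\tau^2+\tau^2P_\tau(E_\tau)$.

Integrate over $\mu$ and take expectations on $\mathcal G$. Since $\mathbb E(h\Gamma')^2\le CL^4h^{2s}$, Lemma 6 and (21) bound the result by a constant times the right side of (21). Finally,

$$
\min\{|\widehat f-D|^2,\tau^2\}\le2\min\{|v|^2,\tau^2\}+2|f_*-D|^2,
$$

and $\mathcal R(\widehat f)\le3$ on $\mathcal G^c$. The theorem follows from $L^4\sqrt{d_n}\le Cn^\epsilon$. ∎

## D Proofs for Section 6

**Proof of Proposition 1.** Let $L=\log n$, and let $\varrho_j=2^{-j}L$ be the radius of $\mathcal K_j$. Define

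$$
D_i=D\big(V_i/\sqrt{T_i(1+T_i)},\tau_i\big),\qquad D_0=\mathbb EY.
$$

We regard $F_i,D_i,b_i,\bar b_j$ as functions of the path $(V_i)$. On every path, $|\bar b_{j+1}-\bar b_j|\le\varrho_j$.

Let $\widehat{\mathbb P}$ be the path law of the sampler. Let $\mathbb P$ be the law of $V_i=T_iY+B_{T_i}$, where $B$ is a Brownian motion independent of $Y$. Under $\mathbb P$, the input at step $i\ge1$ has law $P_{\tau_i}$. All expectations below are under $\mathbb P$.

For $i\in I_j$, put $\delta_i=\min\{|F_i-D_i|,2\varrho_j\}$. Since $2^{-j-1}\le\tau_i\le2^{1-j}$,

$$
\frac1n\sum_{i\in I_j}\mathbb E\delta_i^2\le\varepsilon^2:=CL^3\mathcal R(f)+\frac1n.\tag{22}
$$

Whenever $D_i\in\mathcal K_j$, the projection satisfies $|b_i-D_i|\le\delta_i$.

*Step I: The balls under the true process.* Let $\mathcal G$ be the event that $|D_i-Y|\le\varrho_j/8$ for all $j$ and all $i\in I_j$. Lemmas 1 and 2 give $\mathbb P(\mathcal G^c)\le CNe^{-cL^2}\le1/n$. Let

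$$
\mathcal A_j=\Big\{\frac1n\sum_{i\in I_j}\delta_i\le2^{-j}\Big\}.
$$

By (22) and Markov's inequality, $\mathbb P(\mathcal A_j^c)\le2^j\varepsilon$.

On $\mathcal G\cap\mathcal A_0\cap\cdots\cap\mathcal A_{j-1}$, we claim that $|\bar b_j-Y|\le\varrho_j/2$. This is clear for $j=0$. If it holds for $j$, then $D_i\in\mathcal K_j$ throughout block $j$. On $\mathcal A_j$, it follows that

$$
|\bar b_{j+1}-Y|\le2^{-j}+\varrho_j/8\le\varrho_{j+1}/2,
$$

which proves the claim by induction.

Let $\mathcal E_j$ be the event that some $D_i$ in blocks $0,\ldots,j$ lies outside the ball of its block. The claim gives $\mathbb P(\mathcal E_j)\le C2^j\varepsilon$. Moreover, if $\mathcal G$ holds and $\mathcal A_j$ is the first of these events to fail, then $|\bar b_{J+1}-Y|\le3\varrho_j$. Therefore

$$
\mathbb E|\bar b_{J+1}-Y|\le\varrho_{J+1}+\sum_{j=0}^J3\varrho_j2^j\varepsilon+\frac{CL}n\le CL^2\varepsilon.\tag{23}
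$$

*Step II: Comparison of path laws.* Let $\mathbb Q$ be the law of the chain that uses drift $b_i$ when $D_i\in\mathcal K_j$, and drift $D_i$ otherwise. This drift is always within $\delta_i$ of $D_i$.

In its own filtration, $TY+B_T$ is a Brownian motion plus a drift equal to the posterior mean of $Y$. This mean is a martingale bounded by one, and its value at $T_i$ is $D_i$. Apply Girsanov's theorem to these bounded drifts, and then restrict to the grid. For paths up to the end of block $j$, this gives

$$
\operatorname{KL}(\mathbb P\,\|\,\mathbb Q)\le\frac12\sum_{j'\le j}\sum_{i\in I_{j'}}\Delta_i\big(\mathbb E\delta_i^2+\mathbb E|D_{i+1}-D_i|^2\big)\le C4^j\varepsilon^2 .
$$

We used (22), the bound $\Delta_i\le4^{j'}/n$, and $\sum_i\mathbb E|D_{i+1}-D_i|^2\le1$.

The laws $\mathbb Q$ and $\widehat{\mathbb P}$ of these paths agree outside $\mathcal E_j$. Pinsker's inequality therefore bounds the total variation up to the end of block $j$ by

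$$
\operatorname{TV}_j(\widehat{\mathbb P},\mathbb P)\le\mathbb P(\mathcal E_j)+2\operatorname{TV}_j(\mathbb P,\mathbb Q)\le C2^j\varepsilon.
$$

*Step III: Summation over blocks.* Let $\phi$ be 1-Lipschitz, and write

$$
\phi(\bar b_{J+1})=\phi(0)+\sum_{j=0}^J\big(\phi(\bar b_{j+1})-\phi(\bar b_j)\big).
$$

The $j$th summand is bounded by $\varrho_j$ and depends only on the path through block $j$. The expectations of $\phi(\bar b_{J+1})$ under $\widehat{\mathbb P}$ and $\mathbb P$ thus differ by at most

$$
\sum_{j=0}^J2\varrho_j\cdot C2^j\varepsilon\le CL^2\varepsilon.
$$

Together with (23), this gives $W_1(P^f,P_0)\le CL^2\varepsilon$. Substituting the value of $\varepsilon$ from (22) completes the proof. ∎
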